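# Sharp bounds on the gauge freedoms of permutation models of sequence-function relationships

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a linear sequence-function model can be read as intrinsic allelic effects when they are permuted by relabelings of the characters at each position. Posfai, McCandlish, and Kinney counted the gauge freedoms of any given equivariant model. They conjectured that an allelic model with this permutation property has gauge freedoms unless it is equivalent to a model without co-occurring alleles. Here we prove the conjecture and determine how many gauge freedoms are needed. For every alphabet and every invariant space of functions, we show that the minimum over all permutation models with real-valued features is given by an explicit weighted covering problem. For interactions up to a fixed order, we find this minimum asymptotically for long sequences and attain it with allelic models. For hierarchical models on alphabets of size α ≥ 5, one-hot features are exactly optimal through order α − 1, and this threshold is sharp. For DNA they are optimal through second order, but at third order parity features reduce the leading cost from 64 to 54 parameters per triple of positions.

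## I. INTRODUCTION

Models that predict the activity of a DNA, RNA, or protein sequence often have more parameters than their predictions determine. The undetermined directions in parameter space are called gauge freedoms, and Potts models of proteins are a familiar example [1]. Two responses are common. One is to keep the redundant parameters and fix the gauge [2–4]. The other is to expand the model in a linearly independent basis, such as a tetrahedral or Fourier basis [5–7].

Posfai, McCandlish, and Kinney [8] traced this redundancy to the group of position-specific character permutations (PSCP). They showed that the number of gauge freedoms of an equivariant linear model is the total degree of its redundant irreducible representations. They also argued that parameters describe intrinsic allelic effects only if the group permutes them, and they obtained two lower bounds for such models. A model with $J$ orbits of alleles has at least $J-1$ gauge freedoms. A model built from Kronecker products of single-position embeddings has at least as many as the one-hot model with the same product structure. Neither bound constrains a general single-orbit model, and the claim that nontrivial models always have gauge freedoms was left as a conjecture. We know of no later work that settles it.

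In this work we replace these bounds with the exact minimum. Our main theorem states that any orbit of features can be exchanged for orbits from a short explicit list, without losing expressivity or adding parameters. The conjecture follows for every alphabet. We then compute the minimum for the model classes used in practice. The answer depends on whether the alphabet has at least five characters, so DNA and proteins behave differently.

## II. BACKGROUND

We first recall what we need from Ref. [8].

### A. Linear models and gauge freedoms

Let $\mathcal A$ be an alphabet of $\alpha\ge2$ characters, let $\mathcal S=\mathcal A^L$, and write $[L]=\{1,\dots,L\}$. A linear model has the form $\sum_{i=1}^M\theta_ix_i(s)$, with features $x_i:\mathcal S\to\mathbb R$. Its number of gauge freedoms, $\gamma$, is the dimension of the space of linear relations among the features. Two models are *equivalent* if their feature vectors differ by an invertible matrix.

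### B. Equivariant models and their classes

The PSCP group $H=S_\alpha^L$ acts on functions by $(hf)(s)=f(h^{-1}s)$. For $B\subseteq[L]$, let $V_B$ be the span of the products $\prod_{l\in B}u_l(s_l)$ in which each $u_l$ sums to zero over $\mathcal A$. The $V_B$ are pairwise inequivalent irreducible representations of dimension $(\alpha-1)^{|B|}$, and their direct sum is $\mathbb R^{\mathcal S}$.

The features of an equivariant model therefore span $\bigoplus_{B\in\mathcal B}V_B$ for a unique family $\mathcal B$, which we call the *class* of the model. The counting result of Ref. [8] becomes

$$\gamma=M-D(\mathcal B),\qquad D(\mathcal B)=\sum_{B\in\mathcal B}(\alpha-1)^{|B|}.\tag{1}$$

The *spectrum* $\sigma(f)$ of a function is the family of sets $B$ for which $f$ has a nonzero component in $V_B$. It is the class of the model whose features form the orbit $Hf$.

A class is *hierarchical* if it is closed under taking subsets. Its *order* is the size of its largest set. We write $\mathcal B_K=\{B:|B|\le K\}$, so that $\mathcal B_1$ is the additive class and $\mathcal B_2$ is the pairwise class.

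### C. Permutation models and allelic models

In a *permutation model*, $H$ acts on the feature indices and $hx_i=x_{hi}$. Features may be real-valued, repeated, or zero. An *allele* is a subset of $\mathcal S$, and a model is *allelic* if each feature is the indicator of an allele. Two alleles *co-occur* if they intersect.

For a nonempty family $\mathcal B$, let $M^*(\mathcal B)$ and $\gamma^*(\mathcal B)$ be the least numbers of parameters and gauge freedoms among permutation models of class $\mathcal B$. Let $\gamma^*_{\rm al}(\mathcal B)\ge\gamma^*(\mathcal B)$ be the least number of gauge freedoms among the allelic ones, taken to be infinite if there are none.

## III. RESULTS

We begin by listing certain orbits of alleles and showing that no other orbits are needed. We then classify the permutation models that have no gauge freedoms. Finally, we evaluate the minimum for hierarchical classes. Proofs are given in the Supplemental Material (SM).

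### A. Standard orbits

Suppose first that $\alpha\ge3$. A *block* is a nonempty set $P$ of positions, and it must be a single position when $\alpha\ge5$. To each block we assign an allele, whose orbit has size $c(|P|)$:

- For $P=\{l\}$, the allele requires a fixed character at $l$, and $c(1)=\alpha$.
- For $\alpha=3$ and $|P|=k\ge2$, we take $\mathcal A=\mathbb F_3$. The allele requires $\sum_{l\in P}s_l=0$, and $c(k)=3\cdot2^{k-1}$.
- For $\alpha=4$ and $|P|=k\ge2$, we use the DNA alphabet. The allele requires an even number of pyrimidines in $P$, and $c(k)=2\cdot3^k$.

The last orbit consists of the two parity classes for each way of choosing, at every position of $P$, one of the splits purine/pyrimidine, weak/strong, or keto/amino. These splits are the coordinates of the tetrahedral embedding [5].

Given a possibly empty collection of disjoint blocks, intersect their alleles. The orbit $O$ of the intersection is called a *standard orbit*. Its size and class are

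$$w(O)=\prod_Pc(|P|),\qquad U(O)=\{\text{unions of blocks, including }\emptyset\}.\tag{2}$$

If every block is a single position, $O$ is the *one-hot orbit* on those positions.

For $\alpha=2$ we take $\mathcal A=\mathbb F_2$. A standard orbit is then the set of cosets of $C^\perp$, where $C\le\mathbb F_2^L$ is a linear code. Here $w(O)=|C|$, and $U(O)$ consists of the supports of the words in $C$.

### B. The minimal number of gauge freedoms

In SM Sec. 2 we prove the following.

**Theorem 1.** *Let $\alpha\ge2$ and $L\ge1$. For every $f:\mathcal S\to\mathbb R$ there are standard orbits $O_1,\dots,O_r$ such that*

$$\sigma(f)\subseteq\bigcup_iU(O_i)\quad\text{and}\quad\sum_iw(O_i)\le|Hf|.$$

*Consequently, for every nonempty family $\mathcal B$,*

$$\gamma^*(\mathcal B)=\min\Big\{\sum_iw(O_i):\ O_i\text{ standard},\ \mathcal B\subseteq\bigcup_iU(O_i)\Big\}-D(\mathcal B).\tag{3}$$

Equation (1) evaluates one model at a time, whereas Eq. (3) minimizes over all permutation models of a class. No product structure is assumed, and a feature may depend on any number of positions.

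### C. Models without gauge freedoms

**Theorem 2.** *Consider a permutation model with at least one feature and no gauge freedoms. If $\alpha\ge3$, it is equivalent to the one-hot orbit on a single set of positions. If $\alpha=2$, it is equivalent to the model whose alleles are the cosets of a subspace of $\mathbb F_2^L$.*

In both cases the model is equivalent to one whose alleles partition sequence space, so that no two co-occur. This proves the conjecture stated in SM Sec. 9 of Ref. [8], and does so without assuming that the features are allelic. The proof is in SM Sec. 3.

### D. Models of fixed interaction order

Table I defines a constant $\kappa=\kappa(\alpha,K)$. The next theorem shows that it is the optimal number of parameters per set of $K$ positions.

**TABLE I.** The constant $\kappa$. The corresponding constant for one-hot models is $\alpha^K$.

| Alphabet size | $\kappa(\alpha,K)$ |
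|---|---|
| $\alpha=2$ | $2^{v+1}/(2^{v+1}-1)$, where $2^v$ is the largest power of 2 dividing $K$ |
| $\alpha=3$ | $3\cdot2^{K-1}$ |
| $\alpha=4$ | $\min(4^K,\,2\cdot3^K)$ |
| $\alpha\ge5$ | $\alpha^n\big/\binom nK$, where $n=K+\lfloor K/(\alpha-1)\rfloor$ |

**Theorem 3.** *For all $\alpha\ge2$ and $1\le K\le L$, we have $M^*(\mathcal B_K)\ge\kappa\binom LK$. For fixed $\alpha$ and $K$, as $L\to\infty$, both $\gamma^*(\mathcal B_K)$ and $\gamma^*_{\rm al}(\mathcal B_K)$ equal*

$$\big[\kappa-(\alpha-1)^K+o(1)\big]\binom LK.\tag{4}$$

The proof is in SM Sec. 4. The ratio $\kappa/(\alpha-1)^K$ is the limiting factor by which an optimal model is overparameterized. For one-hot models the corresponding factor is $[\alpha/(\alpha-1)]^K$, which grows exponentially in $K$.

The optimal factor is at most 2 when $\alpha\le4$. For $\alpha\ge5$ it is the reciprocal of the probability that a binomial variable with parameters $n$ and $1-1/\alpha$ equals $K$. By Stirling's formula, it grows only as $\sqrt{2\pi K/\alpha}$.

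### E. Optimality of one-hot models

Define $K_2=K_3=1$, $K_4=2$, and $K_\alpha=\alpha-1$ for $\alpha\ge5$. In SM Sec. 5 we prove two exact formulas.

**Theorem 4.** *(a) If $\mathcal B$ is a nonempty hierarchical class of order at most $K_\alpha$, then*

$$\gamma^*(\mathcal B)=\gamma^*_{\rm al}(\mathcal B)=\sum_{B\text{ maximal in }\mathcal B}\alpha^{|B|}-D(\mathcal B).\tag{5}$$

*This value is attained by the one-hot orbits on the maximal sets.*

*(b) If $\alpha=4$ and $L\ge3$, then*

$$\gamma^*(\mathcal B_3)=\gamma^*_{\rm al}(\mathcal B_3)=54\binom L3+10\left\lceil\frac L3\left\lceil\frac{L-1}2\right\rceil\right\rceil-D(\mathcal B_3).\tag{6}$$

The threshold $K_\alpha$ is sharp. At $K=K_\alpha+1$, Table I gives $\kappa<\alpha^K$. For large $L$, Theorem 3 then provides allelic models with fewer gauge freedoms than any one-hot model of the same class.

As an example of part (a), every permutation model of the pairwise class for proteins of length $L\ge2$ has at least $39\binom L2-19L-1$ gauge freedoms, and this number is attained. As an example of part (b), consider third-order models of DNA sequences of length 9. The best one-hot model has 2756 gauge freedoms, while the optimum is 2036.

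## IV. DISCUSSION

We have shown that the conflict identified in Ref. [8] cannot be avoided by a better choice of alleles. Apart from the exceptions in Theorem 2, parameters that are permuted by the symmetry group are not identifiable. For hierarchical protein models through order 19, the one-hot features on the maximal sets already have the least possible redundancy.

The dependence on alphabet size has a group-theoretic origin. For $\alpha\le4$, every permutation of the alphabet is an affine map, so parity constraints have small orbits. For $\alpha\ge5$ the alternating group is nonabelian and simple, and a feature that depends on $k$ positions has at least $\alpha^k$ images. Savings at high order then come from letting one orbit serve many sets of positions.

Some questions remain. For a general class, Eq. (3) is a finite optimization problem rather than a closed formula. Its minimum is attained by real-valued features, and we have not determined $\gamma^*_{\rm al}$ for every class. Our results also concern linear models only, and they do not show that the optimal alleles are the most biologically informative ones.

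---

# Supplemental Material

## 1 Preliminaries

### 1.1 Fourier analysis for α ≤ 4

For $\alpha=2,3,4$, identify $\mathcal A$ with the additive group $W=\mathbb F_2$, $\mathbb F_3$, or $\mathbb F_2^2$. Comparing orders gives $S_\alpha=W\rtimes\Gamma$, where $\Gamma=\operatorname{Aut}(W)$ is trivial, $\{\pm1\}$, or $S_3$, respectively.

Write the Fourier characters of $W^L$ as $\chi_u$, with $u$ in the dual group $\hat W^L$. The complexification of $V_B$ is spanned by the $\chi_u$ whose index $u$ has support $B$. Translations multiply each $\chi_u$ by a scalar. The group $\Gamma^L$ permutes the indices $u$, acting at each position as the full automorphism group of $\hat W$.

A *code* is an additive subgroup $C\le\hat W^L$. We write $\nu(C)$ for the size of its orbit under $\Gamma^L$. A list of standard orbits *covers* a family of sets if their classes together contain the family. It covers a code if it covers the supports of the codewords. Its *weight* is $\sum_iw(O_i)$.

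### 1.2 Sizes and classes of standard orbits

For $\alpha=2$, the indicator of $C^\perp$ is $|C|^{-1}\sum_{u\in C}\chi_u$. Its images are the indicators of the $|C|$ cosets of $C^\perp$.

For $\alpha=3$, the images of a block allele are the hyperplanes $\sum_{l\in P}\pm s_l=b$. Each arises from exactly two such equations, so there are $3\cdot2^{|P|-1}$ of them. The indicator of the block allele is $(1+\chi_u+\chi_{-u})/3$, where $u$ has support $P$.

For $\alpha=4$ and $|P|\ge2$, the images have indicators $(1\pm\chi_u)/2$, where $u$ ranges over the $3^{|P|}$ words with support $P$.

Every block allele, including that of a single position, thus has spectrum $\{\emptyset,P\}$. Alleles on disjoint blocks are permuted independently and can be recovered from their intersection. Moreover, the product of nonzero elements of $V_B$ and $V_{B'}$, for disjoint $B$ and $B'$, is a nonzero element of $V_{B\cup B'}$. This gives Eq. (2).

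## 2 Replacement by standard orbits (Theorem 1 of Main Text)

### 2.1 Alphabets with at least five characters

The first claim is a standard type of argument about subgroups of products of simple groups (compare Scott's lemma [9]). We include a proof for completeness.

**Claim 2.1.** *Let $T$ be the alternating group of degree $\alpha\ge5$. If $G\le T^k$ contains none of the $k$ direct factors, then $[T^k:G]\ge\alpha^k$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $\pi_l$ be the coordinate projections, and put $N_l=G\cap\ker\pi_l$. Since $T$ is simple, it acts faithfully on the cosets of any proper subgroup. Such a subgroup therefore has index at least $\alpha$.

If $\pi_1(G)\ne T$, apply the induction hypothesis to $N_1\le T^{k-1}$. This gives

$$[T^k:G]=[T:\pi_1(G)]\,[T^{k-1}:N_1]\ge\alpha^k.$$

Now suppose that $\pi_1(G)=T$, which forces $k\ge2$. For $m\ge2$, the group $\pi_1(N_m)$ is normal in $T$, so it is trivial or equal to $T$. Suppose it equals $T$ for every $m\ge2$. The iterated commutator $[\cdots[N_2,N_3],\dots,N_k]$ lies in each of $N_2,\dots,N_k$, and it projects onto $T$ because $T$ is perfect. It is then the first direct factor, contrary to assumption.

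Hence some $N_m$ lies in the product of the $k-2$ factors other than $1$ and $m$. Since $|G|\le|T||N_m|$, induction gives $[T^k:G]\ge|T|\alpha^{k-2}$. Finally, $|T|=\alpha!/2\ge\alpha^2$. □

### 2.2 Alphabets with at most four characters

**Claim 2.2.** *Let $\alpha\le4$, and let $C$ be the code generated by the Fourier support of $f$. Then $|Hf|\ge|C|\,\nu(C)$.*

*Proof.* Let $G$ be the stabilizer of $f$, and let $\bar G$ be its image in $\Gamma^L$. A translation fixes $f$ exactly when it lies in the annihilator of $C$, which has index $|C|$ in $W^L$. The group $\bar G$ preserves the Fourier support of $f$, and hence preserves $C$. Therefore

$$|Hf|=[W^L:G\cap W^L]\,[\Gamma^L:\bar G]\ge|C|\,\nu(C).\qquad\square$$

The next proof passes to indecomposable codes and studies their local automorphisms through endomorphisms. Both ideas are familiar from the theory of stabilizer codes [10,11].

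**Claim 2.3.** *For $\alpha=3$ or $4$, every code $C$ has a cover of weight at most $|C|\,\nu(C)$.*

*Proof.* The zero code is covered by the constant orbit, of weight 1. Otherwise, discard the positions at which $C$ vanishes identically, and let $n$ be the number that remain. We use induction on $n$. For a set $I$ of positions, let $p_I$ be the map that sets all coordinates outside $I$ to zero.

Suppose that $p_IC\subseteq C$ for some nonempty proper $I$. Then $C=C_1\oplus C_2$, where the summands are the subcodes supported on $I$ and on its complement. An element of $\Gamma^n$ preserves $C$ exactly when it preserves both summands, so

$$|C|\nu(C)=|C_1|\nu(C_1)\cdot|C_2|\nu(C_2).$$

Take covers of the summands, each on its own positions. Join the blocks of every orbit in the first cover with those of every orbit in the second. The result covers $C$, and its weight is the product of the two weights.

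We may therefore assume that no such $I$ exists. If $n=1$, then $|C|\nu(C)$ is $3$ for $\alpha=3$, and is $4$ or $6$ for $\alpha=4$. One single-position block suffices. For $n\ge2$, let $E$ be the stabilizer of $C$ in $\Gamma^n$.

*Case $\alpha=3$.* For $g\in E$, the endomorphism $g-1$ equals $p_I$, where $I=\{l:g_l=-1\}$. It preserves $C$, so $E=\{\pm1\}$ and $\nu(C)=2^{n-1}$.

Since $u$ and $-u$ have the same support, there are at most $(|C|-1)/2$ nonempty supports. At most one has size $n$. Use a single-block orbit for each. The weight is at most

$$3\cdot2^{n-1}+\frac{|C|-3}{2}\cdot3\cdot2^{n-2}\le|C|\,2^{n-1}.$$

*Case $\alpha=4$.* Let $E_3=E\cap\mathbb Z_3^n$, a normal subgroup of $E$. An automorphism $\omega$ of $\mathbb F_2^2$ of order three satisfies $\omega+\omega^2=1$. For $g\in E_3$ we thus have $g+g^2=p_I$, where $I=\{l:g_l\ne1\}$. Every nonidentity element of $E_3$ is therefore nontrivial at all $n$ positions. In particular, $E_3$ embeds in its first coordinate, leaving two possibilities.

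- If $E_3$ is trivial, then $E$ embeds in $S_3^n/\mathbb Z_3^n$. Hence $|E|\le2^n$ and $\nu(C)\ge3^n$.
- If $E_3=\langle g\rangle$ has order three, the centralizer of $g$ in $S_3^n$ is $\mathbb Z_3^n$. Hence $E/E_3$ embeds in $\operatorname{Aut}(E_3)$, so $|E|\le6$ and $\nu(C)\ge6^{n-1}$. Also $|C|\ge4$, because $g$ fixes no nonzero word.

For $n=2$, it follows that $|C|\nu(C)\ge\min(2\cdot9,\,4\cdot6)=18$. The one-hot orbit on the two positions covers $C$ with weight 16.

For $n\ge3$, both possibilities give $\nu(C)\ge3^n$. Use a single-block orbit for each of the at most $|C|-1$ nonempty supports. Since $c(k)\le2\cdot3^k$ for all $k\ge1$, the weight is at most

$$2\cdot3^n+(|C|-2)\cdot2\cdot3^{n-1}\le|C|\,3^n.\qquad\square$$

### 2.3 Proof of Theorem 1

Let $\alpha\ge5$, and let $A$ be the set of positions on which $f$ depends. Since $T$ is transitive on $\mathcal A$, the stabilizer of $f$ in $T^A$ contains no direct factor. Claim 2.1 gives $|Hf|\ge\alpha^{|A|}$. The one-hot orbit on $A$ has size $\alpha^{|A|}$ and covers $\sigma(f)$.

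For $\alpha\le4$, every set in $\sigma(f)$ is the support of a word in the code $C$ of Claim 2.2. If $\alpha=2$, the standard orbit associated with $C$ is the required cover. If $\alpha=3$ or $4$, apply Claim 2.3. This proves the first assertion.

Now take a permutation model of class $\mathcal B$. The orbit of an index $i$ has at least $|Hx_i|$ elements, and its features have class $\sigma(x_i)$. Applying the first assertion to one index from each orbit yields a cover of $\mathcal B$ of weight at most $M$.

Conversely, a cover of weight $M$ is a permutation model with $M$ parameters whose class contains $\mathcal B$. Project every feature onto $\bigoplus_{B\in\mathcal B}V_B$. The projection commutes with $H$, so the result is a permutation model of class exactly $\mathcal B$. Thus $M^*(\mathcal B)$ is the least weight of a cover, and Eq. (3) follows from Eq. (1). □

## 3 Models without gauge freedoms (Theorem 2 of Main Text)

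*Proof of Theorem 2.* Let the model have class $\mathcal B$ and $M=D(\mathcal B)$ parameters. By Theorem 1, there is a model made of standard orbits that has class $\mathcal B'\supseteq\mathcal B$ and $M'\le M$ parameters. Then

$$M=D(\mathcal B)\le D(\mathcal B')\le M'\le M.$$

The new model therefore has class $\mathcal B$ and no gauge freedoms. The two feature sets are bases of the same space, so the models are equivalent.

The features in a standard orbit sum to a nonzero constant, because $H$ is transitive on $\mathcal S$. Two orbits would give a linear relation, so there is only one. This finishes the case $\alpha=2$.

For $\alpha\ge3$, the equality $M'=D(\mathcal B')$ reads

$$\prod_Pc(|P|)=\prod_P\big[1+(\alpha-1)^{|P|}\big].$$

We have $c(k)\ge1+(\alpha-1)^k$, with equality only for $k=1$. Every block is therefore a single position. □

## 4 Models of fixed order (Theorem 3 of Main Text)

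### 4.1 The lower bound

**Claim 4.1.** *If the class of a standard orbit $O$ contains $e$ sets of size $K\ge1$, then $w(O)\ge\kappa e$.*

*Proof.* *Case $\alpha\ge5$.* The orbit is one-hot on $m$ positions, and we may assume $m\ge K$. Then $e/w=\binom mK\alpha^{-m}$. The ratio of this quantity at $m$ to its value at $m-1$ is $m/[\alpha(m-K)]$. That ratio is at least 1 exactly when $m\le\alpha K/(\alpha-1)$. The maximum therefore occurs at the value $m=n$ given in Table I.

*Cases $\alpha=3,4$.* The number $e(\alpha-1)^K/w$ is the coefficient of $t^K$ in

$$\prod_P\frac{1+(\alpha-1)^{|P|}t^{|P|}}{c(|P|)}.$$

Each factor has nonnegative coefficients with sum at most 1. Multiplying by such a factor cannot increase the largest coefficient. For $\alpha=3$, every factor has largest coefficient $2/3$, as required.

For $\alpha=4$, the required bounds are $3/4$ for $K=1$, $9/16$ for $K=2$, and $1/2$ for $K\ge3$. A block of size at least two bounds all coefficients by $1/2$. Three single-position blocks bound them by $27/64$. The remaining products are $1$, $(1+3t)/4$, and $(1+6t+9t^2)/16$, which also satisfy the bounds.

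*Case $\alpha=2$.* We use the argument behind the Bose–Burton bound [12]. Let $C_0$ be maximal among the subspaces of $C$ whose nonzero words all have weight $K$, and put $d=\dim C_0$. If $d\ge1$, summing the weights of its words gives

$$K(2^d-1)=2^{d-1}|\operatorname{supp}C_0|.$$

Hence $d\le v+1$. By maximality, every other coset of $C_0$ in $C$ contains a word whose weight is not $K$. So does $C_0$ itself, namely zero. Therefore $e\le(1-2^{-(v+1)})|C|$. □

Summing Claim 4.1 over a cover of $\mathcal B_K$ gives $M^*(\mathcal B_K)\ge\kappa\binom LK$.

### 4.2 A Boolean function with all top-degree coefficients nonzero

For $\alpha\ge5$, the optimal orbit can involve more than $K$ positions. To keep the model allelic and of class $\mathcal B_K$, we need the following construction. For $Z\subseteq\mathbb F_2^n$, write its indicator as $\sum_B\hat Z(B)(-1)^{\sum_{l\in B}z_l}$.

**Claim 4.2.** *If $j\ge0$ and $n\ge5j$, there is a set $Z\subseteq\mathbb F_2^n$ such that $\hat Z(B)=0$ whenever $|B|>n-j$ and $\hat Z(B)\ne0$ whenever $|B|=n-j$.*

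*Proof.* For $j=0$, take a single point. Otherwise write $n=3q+r$ with $0\le r\le2$, and fix $q$ disjoint triples of coordinates.

Associate with each $j$-set $J$ a *pattern* of $j$ disjoint cells. A fixed triple that meets $J$ in exactly one point is a cell, and every other point of $J$ is a cell by itself. A *transversal* of a pattern is a set consisting of one point from each cell. The transversals of a pattern are exactly the $j$-sets that give rise to it. Each $j$-set is thus a transversal of exactly one pattern. The number $N$ of patterns is the coefficient of $t^j$ in

$$(1+t+3t^2+t^3)^q(1+t)^r.$$

For a pattern, let $Y$ be the $j$-dimensional subspace spanned by the indicator vectors of its cells. A coset of $Y$ has a nonzero Fourier coefficient at $B$ exactly when $B$ meets every cell in an even number of points. The cells have odd size, so this requires the complement of $B$ to meet every cell. Hence $|B|\le n-j$. Among the sets of size $n-j$, the coefficient is nonzero exactly for the complements of transversals.

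It therefore suffices to choose pairwise disjoint cosets, one for each pattern, and let $Z$ be their union. We choose them greedily. A new coset $y+Y$ meets an earlier coset $y'+Y'$ only if $y\in y'+Y+Y'$, which excludes at most $4^j$ values of $y$. The construction succeeds if $N4^j\le2^n$.

For $j=1$, this holds because $N\le n$ and $n\ge5$. For $j\ge2$, evaluating the generating polynomial at $t=1/3$ gives

$$\frac{N4^j}{2^n}\le\phi(n,j):=12^j\Big(\frac{23}{108}\Big)^q\Big(\frac23\Big)^r.$$

Increasing $n$ by one multiplies $\phi$ by $2/3$ or by $23/48$, so we may take $n=5j$. Direct evaluation gives

$$\phi(10,2)<0.93,\qquad\phi(15,3)<0.76,\qquad\phi(20,4)<0.87.$$

The identity $\phi(5j+15,j+3)=\phi(5j,j)\,\phi(15,3)$ handles all remaining $j$. □

### 4.3 The upper bound

**Claim 4.3.** *For each $\alpha$ and $K$, there is an allele on a fixed number of positions whose spectrum contains $e\ge1$ sets of size $K$ and no larger sets, and whose orbit has size at most $\kappa e$.*

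*Proof.* For $\alpha=2$, take the simplex code of dimension $v+1$ and repeat each coordinate $K/2^v$ times. All $2^{v+1}-1$ nonzero words have weight $K$, so its standard orbit has the required properties.

For $\alpha=3$, take one block of size $K$. For $\alpha=4$, take a one-hot orbit on $K$ positions if $K\le2$, and one block of size $K$ if $K\ge3$.

For $\alpha\ge5$, put $j=\lfloor K/(\alpha-1)\rfloor$ and $n=K+j\ge5j$, and take $Z$ from Claim 4.2. Let $z_l(s)\in\{0,1\}$ indicate whether $s_l$ equals a fixed character. Consider the allele

$$\{s:(z_1(s),\dots,z_n(s))\in Z\}.$$

Its images are determined by a choice of character at each of the $n$ positions, so there are at most $\alpha^n$ of them. Each function $(-1)^{z_l}$ is a constant plus a nonzero element of $V_{\{l\}}$. Expanding the indicator shows that its spectrum contains all $\binom nK$ subsets of $[n]$ of size $K$, and no larger set. □

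We use the Frankl–Rödl–Pippenger theorem [13,14] in the following form. Fix $e\ge2$. If an $e$-uniform hypergraph on $N$ vertices is regular of degree $d$, and each pair of vertices lies in $o(d)$ edges, then its vertices can be covered by $(1+o(1))N/e$ edges.

*Proof of Theorem 3.* The lower bound was proved in Sec. 4.1. For the upper bound, let $F$ be the family of $K$-sets in the spectrum from Claim 4.3, and let $m$ be the size of their union. In each of our constructions the allele depends only on these $m$ positions.

Form the hypergraph whose vertices are the $K$-subsets of $[L]$ and whose edges are the copies of $F$. If $e\ge2$, it is regular of degree $\Theta(L^{m-K})$, and each pair of vertices lies in $O(L^{m-K-1})$ edges. Thus $(1+o(1))\binom LK/e$ copies of $F$ cover all $K$-sets. For $e=1$ this is immediate.

Place the allele of Claim 4.3 on each copy, and include its whole orbit. Add the one-hot orbits on all sets of $K-1$ positions, at a cost of $O(L^{K-1})$ parameters. The resulting allelic permutation model has class exactly $\mathcal B_K$ and at most $(\kappa+o(1))\binom LK$ parameters. Since $D(\mathcal B_K)=(\alpha-1)^K\binom LK+O(L^{K-1})$, Eq. (4) follows. □

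## 5 Exact formulas (Theorem 4 of Main Text)

### 5.1 Hierarchical classes of low order

**Claim 5.1.** *Let $\mathcal F$ be an antichain of subsets of an $m$-set, each of size at most $\alpha-1$. Then $\sum_{B\in\mathcal F}\alpha^{|B|}\le\alpha^m$.*

*Proof.* For $k\le\min(m,\alpha-1)$,

$$\binom mk=\prod_{i=1}^{m-k}\frac{k+i}{i}\le(k+1)^{m-k}\le\alpha^{m-k}.\tag{S1}$$

Combine this with the LYM inequality [15], which states that $\sum_{B\in\mathcal F}\binom m{|B|}^{-1}\le1$ for every antichain. □

*Proof of Theorem 4(a).* The one-hot orbits on the maximal sets form an allelic model of class $\mathcal B$ with the stated number of gauge freedoms. The case $\mathcal B=\{\emptyset\}$ is trivial. Otherwise, by Theorem 1, it suffices to show that every standard orbit $O$ satisfies

$$\sum_{B\in\mathcal F}\alpha^{|B|}\le w(O),$$

where $\mathcal F$ consists of the maximal sets of $\mathcal B$ that lie in $U(O)$.

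For $\alpha\ge5$ this is Claim 5.1.

For $\alpha=4$, suppose that $O$ has $m$ single-position blocks and $p$ blocks of size two. Each member of $\mathcal F$ is either a union of single-position blocks or a block of size two. By Claim 5.1, the sum is at most $4^m+16p\le4^m18^p\le w(O)$.

For $\alpha\le3$, the family $\mathcal F$ consists of $m$ singletons. These are blocks of $O$ if $\alpha=3$, and supports of independent codewords if $\alpha=2$. In both cases $w(O)\ge\alpha^m\ge\alpha m$. □

### 5.2 Third-order models of DNA

For $L\ge3$, let $\tau(L)$ be the least number of triples in $[L]$ such that every pair lies in one of them. Fort and Hedlund [16] proved that

$$\tau(L)=\left\lceil\frac L3\left\lceil\frac{L-1}2\right\rceil\right\rceil.$$

*Proof of Theorem 4(b).* Choose $\tau(L)$ such triples and place a one-hot orbit, of size 64, on each. On every other triple place the single-block orbit, of size 54. This allelic model has class $\mathcal B_3$ and $54\binom L3+10\tau(L)$ parameters.

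For the lower bound, take any cover of $\mathcal B_3$ by standard orbits. Delete all blocks of size at least four, and split each block of size two into two single positions. These steps do not increase the weight, and the result still covers $\mathcal B_3$.

Consider an orbit with $m$ single-position blocks and $p$ blocks of size three. Its class contains $t=\binom m3+p$ triples, and its pairs are the pairs among the $m$ single positions. These pairs can be covered by $b$ triples of $[L]$, where

$$b=0\ \ (m\le1),\qquad b=1\ \ (m=2),\qquad b=\binom m3\ \ (m\ge3).$$

In all cases $54\binom m3+10b\le4^m$; for $m\ge3$ this is Eq. (S1). If $m\ge1$, it follows that

$$54t+10b\le4^m+54p\le4^m54^p=w(O).$$

If $m=0$, then $54t+10b=54p\le54^p=w(O)$ as well.

Now sum over the orbits of the cover. Every triple and every pair is covered, so $\sum t\ge\binom L3$ and $\sum b\ge\tau(L)$. The weight is therefore at least $54\binom L3+10\tau(L)$, and Theorem 1 gives Eq. (6). □
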